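# A Logarithmic-Space Algorithm for $n^\gamma$-Approximation of Distances and Diameter in Weighted Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a deterministic algorithm that, for any constant $\gamma>0$, approximates all distances and the diameter of an $n$-node undirected graph with positive, polynomially bounded integer weights within a factor $n^\gamma$, using $O(\log n)$ bits of working memory. It also outputs paths that meet the estimates. This extends Reingold's theorem on undirected connectivity to distances, whose exact computation is NL-complete, and the proof uses neither that theorem nor expander graphs. The algorithm builds a hierarchy of quotient graphs, none of which is ever stored, at a cost of $O(\log\log n)$ bits per level. As a consequence, in MapReduce with local memory $n^{\epsilon}$ and polynomial total memory, $n^\gamma$-approximation of the weighted diameter reduces in a constant number of rounds to connected components.

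## 1 Introduction

A natural way to estimate the diameter of a graph that does not fit in memory is to group its nodes into clusters and to measure distances in the smaller quotient graph. Ceccarello, Pietracaprina, Pucci and Upfal [CPPU15] used this strategy to obtain an $O(\log^3 n)$-approximation of the weighted diameter in MapReduce, with linear total memory and $n^\epsilon$ memory per processor. This paper asks how much of the strategy survives when the *total* working memory is $O(\log n)$ bits, enough for only a constant number of node names.

*Previous work.* Exact distances can be computed in $O(\log^2 n)$ space [Sav70], and the problem is NL-complete even for unweighted undirected graphs [Tan07]. For undirected connectivity, contraction-based algorithms lowered the space to $O(\log^{3/2}n)$ [NSW92], $O(\log^{4/3}n)$ [ATWZ00] and $O(\log n\log\log n)$ [Tri08]. Reingold [Rei08] reached $O(\log n)$ by turning the graph into an expander. His algorithm finds a path, but it gives only the trivial bound on the length of that path. Related spectral methods approximate effective resistances in $O(\log n\log\log n)$ space [MRSV17], which yields a ratio $O(\sqrt m)$ for distances in an unweighted graph with $m$ edges. We know of no earlier logarithmic-space algorithm with ratio $n^\gamma$ for arbitrarily small $\gamma$, even for unweighted graphs.

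A similar division appears in MapReduce. Nanongkai and Scquizzato [NS20] place connectivity in one class of equivalent problems, and exact distances and diameter in another, together with directed reachability.

*Our contribution.* We prove that, for every constant $\gamma>0$, distances in undirected graphs with positive, polynomially bounded integer weights can be approximated within $n^\gamma$ in deterministic logarithmic space (Theorem 4). The algorithm contracts the graph $O(\log n/\log\log n)$ times. Each contraction samples centers and adds shortcuts between nearby nodes, in the manner of the subemulators of [ASZ20]. To spend only $O(\log\log n)$ bits per level, we must solve two problems.

The first is to explore a ball with polylogarithmically many nodes, without room to remember a path in it. We partition the graph by random walks, replace each part by a spanner on its boundary, and repeat a constant number of times. This combines universal exploration sequences [AKL+79, Kou02], an entropy inequality for random walks [BDKY15], min-wise sampling [Bro97], and the catalytic interpolation of Cook and Mertz [CM24], which lets all levels share one register.

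The second is that quotient graphs have large degrees. We rebuild each level from the input and truncate adjacency lists at geometrically spaced checkpoints, a schedule reminiscent of the spanning tree algorithm of [CHL01]. Our truncation ensures that a node which loses an edge keeps many neighbors at no greater weight.

The result is theoretical. The constants depend on $\gamma$ and are large, and the ratio is far from the polylogarithmic one available with linear memory.

*Paper organization.* Section 2 sets up notation and the computational model. Sections 3 and 4 solve the two problems above. Section 5 derives the approximation ratio, the space bound and the consequence for MapReduce.

## 2 Preliminaries

Let $G$ be an undirected graph on $V=\{1,\dots,n\}$ with positive integer weights at most $w_{\max}=n^{O(1)}$. Its diameter $\Phi(G)$ is the largest finite distance. All auxiliary graphs are simple, undirected graphs on $V$ with positive integer weights of $O(\log n)$ bits. For such a graph $H$, we write $\mathrm{dist}_H$ for distance and $H(u,v)$ for the weight of the edge $(u,v)$. This weight is $\infty$ if the edge is absent and $0$ if $u=v$. Whenever parallel edges arise, the lightest is kept. Ties are broken by node index.

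Fix $\gamma\in(0,1)$. Hidden constants may depend on $\gamma$, and we assume that $n$ is sufficiently large. Logarithms are binary. Let $B$ be the largest power of 4 not exceeding $(\log n)^{1/10}$.

**Fact 1** ([ADD+93]). *For every integer $k\ge1$, the greedy algorithm selects, from a weighted graph on $N$ nodes, at most $N\lceil N^{1/k}\rceil$ edges that preserve all distances within a factor $2k+1$.*

**Fact 2.** *There is a family $\mathcal F$ of $(\log n)^{O(1)}$ functions $V\to\{0,\dots,B^2-1\}$, each computable in $O(\log\log n)$ space, such that for $x\ne y$ and random $f\in\mathcal F$, the pair $(f(x),f(y))$ is within statistical distance $B^{-10}$ of uniform.*

For Fact 2, take $((ax+b)\bmod q)\bmod B^2$, where $q$ ranges over the primes in $[\log^3n,2\log^3n]$ and $0\le a,b<q$. At most $\log n$ of these primes divide $x-y$, and every other prime gives a uniform pair modulo $q$.

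The input is read-only. The working memory consists of a recursion stack and $O(\log n)$ shared bits. The shared bits hold some guessed strings, a scratch area that calls may overwrite, and two registers:

- $X$ holds a node.
- $Y$ holds a vector in $\mathbb F_p^{\ell+1}$, where $\ell=B^3$ and $p$ is a prime with $\ell+1<p\le2\ell+2$.

A procedure is *clean* if, for every initial content of $Y$, it restores that content and its effect does not depend on it. Thus $Y$ is a catalytic register [BCK+14].

The *row* of a node lists its neighbors, in index order, with the edge weights. A *port* is a position in this list. The next definition follows the use of rotation maps in [Rei08].

**Definition 1.** A graph is *navigable with stack $s$* if it has two clean procedures using at most $s$ stack bits. READ returns a requested bit of the row of $X$ and leaves $X$ unchanged. MOVE replaces $X$ by its neighbor at a given port and returns the port that leads back.

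The following lemma is a form of the interpolation technique of [CM24].

**Lemma 1.** *Let $\varphi:\{0,1\}^\ell\to\{0,1\}$ be computable in $O(\log n)$ space. Suppose each bit of $x\in\{0,1\}^\ell$ is returned by a clean procedure that preserves $X$ and uses stack $s$. Then $\varphi(x)$ is returned by such a procedure with stack $s+O(\log\log n)$.*

*Proof.* Over $\mathbb F_p$, define
$$P(y_0,\dots,y_\ell)=y_0^{\,p-1-\ell}\sum_{z:\varphi(z)=1}\ \prod_{i:z_i=1}y_i\prod_{i:z_i=0}(y_0-y_i).$$
This polynomial is homogeneous of degree $p-1$, satisfies $P(1,x)=\varphi(x)$, and can be evaluated in the scratch area. The sum $\sum_{t\in\mathbb F_p}t^k$ is $0$ for $0\le k<p-1$ and $-1$ for $k=p-1$. Hence, for every $y$,
$$\sum_{t\in\mathbb F_p}P\big(y+t(1,x)\big)=-\varphi(x).$$
Repeat $p$ times: add $(1,x)$ to $Y$, one coordinate at a time, and then add $P(Y)$ to an accumulator. This restores $Y$ and yields $-\varphi(x)$. Only the accumulator and two counters occupy the stack. ∎

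**Definition 2.** Let $a\ge\log\log n$. A graph $H'$ is obtained from some given graphs by a *local rule of size $a$* if each node $x$ has $2^{O(a)}$ walks in those graphs, called *routes*, with the following properties.

1. A route can be followed and retraced with $O(a)$ bits, besides the calls to READ and MOVE.
2. Every neighbor of $x$ in $H'$ is the end of a route.
3. The nodes on the routes and their rows form a string of length $2^{O(a)}$, called the *view* of $x$. The row of $x$ in $H'$ is computable from the view with $O(a)$ stack bits, possibly using Lemma 1.

Unless stated otherwise, a route is retraced by storing the ports returned by MOVE.

**Lemma 2.** *If the given graphs are navigable with stack $s$, then $H'$ is navigable with stack $s+O(a)$.*

*Proof.* To access a bit of the view, follow the route, read the bit and retrace the route. This implements READ. For MOVE, find a route from $x$ to the desired neighbor $y$ by comparing node names bit by bit. In the same way find the position of $x$ in the row of $y$, going to $y$ and back for each bit of that row. Finally, follow the route and discard the information needed to retrace it. A constant number of $O(a)$-bit records suffices. ∎

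## 3 Local graph exploration

In this section $H$ has degree at most $4B^2$ and weights at most $\omega=n^{O(1)}$. We construct shortcuts that give every node either its whole ball of a given radius or $B$ other nodes that are not much farther away. Set
$$\beta=\gamma/7,\quad T=\lceil B^\beta\rceil,\quad \tau=\lceil7/\beta\rceil,\quad \sigma=2\log B+1,\quad \alpha=32\tau T\sigma^\tau=B^{\beta+o(1)}.$$

A *trial* takes a graph $J_0$ of degree at most $4B^2$ with weights in $\{1,\dots,B\}$, a coloring $f$ of the nodes with $B^2$ colors, and an advice string. It constructs $J_1,\dots,J_\tau$. Let $L_t=2B\sigma^t$. Round $t=0,\dots,\tau-1$ uses its own part of the advice, ignores isolated nodes, and has three steps.

*Walks.* A *dart* is a node together with one of its ports. The advice gives an offset $o(i,k,d)\in\mathbb Z_d$ for every $i\le B^2$, $k\le T$ and $d\le5B^2$. At a dart of a node of degree $d$, step $(i,k)$ adds $o(i,k,d)$ to the port modulo $d$ and applies MOVE. This is a permutation of the darts of $J_t$, and it is inverted by applying MOVE and subtracting the offset. The $i$-th walk from $x$ applies steps $(i,1),\dots,(i,T)$ to the first dart of $x$. The unweighted graph $W_t$ joins two nodes if some run of consecutive steps $(i,k),\dots,(i,k')$ takes a dart of one to a dart of the other.

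*Cells.* Let $N_x(y)$ count the visits to $y$, at times $1,\dots,T$, of the $B^2$ walks from $x$. Put $Z_x=\{(y,c):1\le c\le N_x(y)\}$. The advice gives a priority to every pair consisting of a color and a number $c\le B^2T$. The *label* of $x$ is the node $y$ in the element $(y,c)\in Z_x$ for which $(f(y),c)$ has the least priority. Nodes with equal labels form a *cell*, so two nodes of a cell are at most two edges apart in $W_t$. Edges between different cells are *cut*, and their ends are *boundary nodes*.

*Spanners.* In each cell of at most $B$ nodes, join the boundary nodes by edges weighted with their finite distances in the subgraph of $J_t$ induced by the cell. Apply Fact 1 to these edges with $k=\log B$. The graph $J_{t+1}$ consists of the cut edges and the selected edges of weight at most $L_{t+1}$.

Degrees grow by at most $B$ per round, so they stay below $5B^2$. The weight of an edge of $J_t$ is at most $L_t$ and at least the $J_0$-distance between its ends.

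Call $(J_0,f)$ *small* if $J_0$ lies on a set of at most $B$ nodes and $f$ is injective on this set.

**Lemma 3.** *There is a list of $B^3$ advice strings, of total length at most $\log n$, with the following property. For every small $(J_0,f)$, some string gives a trial in which any two nodes at $J_0$-distance at most $2B$ are at most $4\tau$ edges apart in $W_0\cup\dots\cup W_{\tau-1}$.*

*Proof.* Fix a small instance. Choose the offsets uniformly and independently, and the priorities of each round as an independent random permutation. Condition on $J_t$. The walks from $x$ are then independent simple random walks. Let $\mu_x^k$ be their distribution at time $k$, and let $\mu_x=\frac1T\sum_{k=1}^T\mu_x^k$.

Let $(x,y)$ be a uniformly random oriented edge of $J_t$, and let $e_k$ be the expected entropy of $\mu_x^k$, in nats. The nodes $x$ and $y$ have the same distribution, and $\mu_x^k$ is the average of $\mu_y^{k-1}$ over the neighbors $y$ of $x$. Therefore
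$$e_k-e_{k-1}=\mathbb E\,\mathrm{KL}\big(\mu_y^{k-1}\,\|\,\mu_x^k\big).$$
These increments sum to at most $\ln B$. By the inequalities of Pinsker and Jensen,
$$\mathbb E\|\mu_x-\mu_y\|_1\le\sqrt{2\ln B/T}+2/T.$$

Let $\hat\mu_x=N_x/(B^2T)$. Each $\hat\mu_x(z)$ has mean $\mu_x(z)$ and variance at most $\mu_x(z)/B^2$. By the Cauchy–Schwarz inequality, $\mathbb E\|\hat\mu_x-\mu_x\|_1\le B^{-1/2}$. Given the walks, the labels of $x$ and $y$ differ with probability at most
$$|Z_x\triangle Z_y|/|Z_x\cup Z_y|\le\|\hat\mu_x-\hat\mu_y\|_1.$$
So the expected fraction of cut edges is $O(\sqrt{\log B/T})$.

Fact 1 selects at most two edges per boundary node, so $J_{t+1}$ has at most five edges per cut edge. Each round thus reduces the expected number of edges by a factor at least $T^{1/3}$. Since $B^2T^{-\tau/3}\le1/2$, the graph $J_\tau$ has no edges with probability at least $1/2$.

Suppose that $J_\tau$ has no edges. We show, by downward induction on $t$, that nodes at $J_t$-distance at most $L_t$ are at most $4(\tau-t)$ edges apart in the union of the graphs $W_i$. The case $t=\tau$ is trivial. For $t<\tau$, consider a shortest path in $J_t$. If it has no cut edge, its ends lie in one cell. Otherwise its ends share cells with its first and last boundary nodes. Replacing the portions inside cells by spanner paths shows that these two boundary nodes are at $J_{t+1}$-distance at most $\sigma L_t=L_{t+1}$. The induction hypothesis applies to them, and the two ends add at most four edges.

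A trial depends on node names only through their order and colors. There are therefore at most $B(B+1)^{B^2}B^{2B}<2^{B^3}$ different small instances. By the union bound, some list of $B^3$ strings works for all of them. Each string has $O(B^5\log B)$ bits, so the list has at most $B^9\le\log n$ bits. ∎

We call such a list *good*. Algorithm 1 is defined for any list.

> **Algorithm 1: EXPLORE$(H)$**
>
> For every power of two $\Delta$ with $1\le\Delta<2B\omega$:
>
> 1. Form $J_0$ from the edges of $H$ of weight $w\le\Delta$, giving each the weight $\lceil Bw/\Delta\rceil$.
> 2. Run a trial for every $f\in\mathcal F$ and every string in the list. Let $U_\Delta$ be the unweighted union of all graphs $J_t$ and $W_t$ of these trials.
> 3. Join any two nodes that are at most $8\tau$ edges apart in $U_\Delta$ by an edge of weight $\alpha\Delta/2$.
>
> Return the graph $H^+$ formed by the edges of Step 3.

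**Theorem 1.** *For every list, $H^+$ has weights at most $\alpha B\omega$ and degree less than some $M=(\log n)^{O(1)}$, and $H^+(u,v)\ge\mathrm{dist}_H(u,v)$. If $H$ is navigable with stack $s$, then $H^+$ is navigable with stack $s+O(\log\log n)$. If the list is good, then for all $u$ and $\delta\ge0$ at least one of the following holds:*

*(i) $H^+(u,v)\le\alpha\delta$ for every $v$ with $\mathrm{dist}_H(u,v)\le\delta$;*

*(ii) $u$ has at least $B$ edges of weight at most $\alpha\delta$ in $H^+$.*

*Proof.* The ends of an edge of $U_\Delta$ are at $H$-distance at most $TL_\tau\Delta/B=2T\sigma^\tau\Delta$. So $8\tau$ such edges span at most $\alpha\Delta/2$. The trials involve polylogarithmically many graphs, each of degree $B^{O(1)}$, which gives the degree bound.

The graph $H^+$ is obtained through $O(\tau)$ nested local rules of size $O(\log\log n)$. The routes for $W_t$ are the runs of steps and their inverses. They are retraced by inversion, which needs only a few counters and one port. The routes for $J_{t+1}$ have at most four edges in $J_t\cup W_t$. They reach the label of $x$, the possible members of its cell, their neighbors, and the walks from those neighbors. A cell of at most $B$ nodes is described, with its weights and boundary, by $O(B^2\log B)\le\ell$ bits, so Lemma 1 computes its spanner. The remaining rules use routes of constant length. Lemma 2 now gives the stack bound.

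Assume that the list is good. The case $\delta<1$ is trivial. The ball of radius $B\omega$ either has more than $B$ nodes or is a whole component, so the claim for $\delta=B\omega$ implies it for larger $\delta$. For $1\le\delta\le B\omega$, take $\Delta\in[\delta,2\delta)$, and let $S$ be the set of nodes at most $8\tau$ edges from $u$ in $U_\Delta$. If $|S|>B$, then (ii) holds.

Otherwise, Fact 2 gives an $f\in\mathcal F$ that is injective on $S$. Take the string that Lemma 3 provides for the induced subgraph $J_0[S]$, and compare the trials on $J_0$ and on $J_0[S]$. As noted above, the rows of $x$ in $W_t$ and $J_{t+1}$ are determined by the $J_t$-rows of nodes at most one and four edges from $x$, respectively, in $J_t\cup W_t$. By induction on $t$, the two trials have the same $J_t$-rows within $U_\Delta$-distance $8\tau-1-4t$ of $u$. In particular, for all $t<\tau$, they have the same $W_t$-rows within distance $4\tau$ of $u$.

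Suppose that a shortest path of $H$ from $u$, of length at most $\Delta$, leaves $S$. Let $(v',v)$ be its first edge that does so. The prefix ending at $v'$ has fewer than $B$ edges, so its length in $J_0[S]$ is at most $2B$. By Lemma 3 and the agreement of the trials, $v'$ is at most $4\tau$ edges from $u$ in $U_\Delta$. Then $v\in S$, a contradiction. Hence (i) holds. ∎

## 4 Hierarchical graph decomposition

We first describe the truncation. Call a node *$(b,w)$-saturated* in a graph if it has at least $b$ edges of weight at most $w$.

In the procedure TRIM$(F,b)$, every node *proposes* its $b$ lightest edges, or all of its edges if it has fewer. Every node sorts the proposals it receives by weight and *accepts* the first $b$. The output contains all accepted edges. In addition, if a proposal of weight $w$ from $u$ is rejected, then $u$ is joined, by edges of weight $w$, to the senders of the $b$ proposals immediately preceding it.

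**Lemma 4.** *The graph $F'=\mathrm{TRIM}(F,b)$ has degree at most $4b^2$, and:*

*(a) each edge of $F'$ of weight $w$ is an edge of $F$ of that weight, or its ends are joined in $F$ to a common $(b,w)$-saturated node by edges of weight at most $w$;*

*(b) a node that is $(b,w)$-saturated in $F$ is so in $F'$;*

*(c) if $F(u,v)\le w$, then $F'(u,v)\le w$ or both $u$ and $v$ are $(b,w)$-saturated in $F'$.*

*Proof.* A node has at most $2b$ accepted edges. It appears in at most $b$ lists of proposals and gets at most $2b$ new edges from each. This bounds the degree, and (a) is immediate.

A node with a rejected proposal of weight at most $w$ is $(b,w)$-saturated in $F'$. If a $(b,w)$-saturated node has no rejected proposal, its $b$ lightest edges survive. This proves (b). For (c), suppose that the edge is not accepted. Each end either proposed it and was rejected, or did not propose it and is therefore saturated in $F$. ∎

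Let $h=\lfloor3\log n/\log B\rfloor+1$ and $K=2\lceil\log h\rceil+8$. A *guess* consists of a list of advice strings and functions $f_0,\dots,f_{h-1}\in\mathcal F$. It takes $O(\log n)$ bits.

Stage $j$ of Algorithm 2 defines graphs $H_j$ and $H_j^+$, from which we derive the following.

- $R_j(u)$ is the weight of the $B$-th lightest edge of $u$ in $H_j^+$, or $\infty$ if there is none. We put $r_j(u)=\lceil R_j(u)/(\alpha K)\rceil$.
- A node $v$ is *sampled* if $f_j(v)<B^{3/2}$. If $R_j(u)<\infty$, the *center* $\pi_j(u)$ is the first sampled node among the other ends of the $B$ lightest edges of $u$, or $u$ itself if none is sampled. At most $M$ nodes share a center.
- CONTRACT$_j(F)$ replaces each edge $(u,v)$ of weight $w$ by $(\pi_j(u),\pi_j(v))$, with weight $\max\{w,r_j(u),r_j(v)\}$. Loops are deleted, as are edges with an end that has no center.

> **Algorithm 2: STAGE$(j)$**
>
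> Let $b_k=BM^{j-k}$. A level $k\le j$ is a *checkpoint* if $k=0$ or $j-k+1\in\{1,2,4,\dots\}$.
>
> 1. $F\leftarrow\mathrm{TRIM}(G,b_0)$.
> 2. For $k=1,\dots,j$:
>    - $F\leftarrow\mathrm{CONTRACT}_{k-1}(F\cup H_{k-1}^+)$;
>    - if $k$ is a checkpoint, $F\leftarrow\mathrm{TRIM}(F,b_k)$.
> 3. $H_j\leftarrow F$ and $H_j^+\leftarrow\mathrm{EXPLORE}(H_j)$.

The graph $H_j$ has degree at most $4B^2$ and weights at most $\omega=w_{\max}(\alpha B)^j=n^{O(1)}$, so Theorem 1 applies. Let $A_0=V$, and let $A_{j+1}$ be the set of centers of nodes of $A_j$. All edges of $H_j$ and $H_j^+$ have their ends in $A_j$.

**Lemma 5.** *For every list of advice strings, some $f_0,\dots,f_{h-1}$ give $A_h=\emptyset$.*

*Proof.* The graph $H_j^+$ does not depend on $f_j$. By Fact 2, for random $f_j$, the number of sampled nodes among $B$ given ones has mean and variance $(1+o(1))\sqrt B$. By Chebyshev's inequality it is zero with probability at most $(1+o(1))/\sqrt B$. Every center is sampled or has suffered this event. Thus $\mathbb E|A_{j+1}|\le3|A_j|/\sqrt B$, and some $f_j$ gives $|A_{j+1}|\le B^{-1/3}|A_j|$. Finally, $nB^{-h/3}<1$. ∎

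Set $\lambda=6\alpha K$.

**Lemma 6.** *For every guess, $\mathrm{dist}_G(u,v)\le2\lambda^jH_j^+(u,v)$ for all $u,v$ and $j$.*

*Proof.* Use induction on $j$, and within Stage $j$ on $k$. We claim that the ends of an edge of $F$ of weight $w$ at level $k$ are at $G$-distance at most $\lambda^kw$ before trimming, and at most $2\lambda^kw$ afterwards. Trimming loses at most a factor 2 by Lemma 4(a). A contracted edge of weight $w'$ that comes from an edge $(u,v)$ of weight $w$ spans at most
$$2\lambda^k\big(w+R_k(u)+R_k(v)\big)\le2\lambda^k(1+2\alpha K)w'\le\lambda^{k+1}w'.$$
Theorem 1 carries the bound from $H_j$ to $H_j^+$. ∎

For the analysis only, define the untruncated quotient graphs
$$G_0=G,\qquad G_{j+1}=\mathrm{CONTRACT}_j(G_j\cup H_j^+).$$
Let $\rho_j(u)$ be the least $\delta$ such that more than $B$ nodes are within $H_j$-distance $\delta$ of $u$, or $\infty$ if there is no such $\delta$. The next theorem shows that $H_j$ retains the part of $G_j$ that matters.

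**Theorem 2.** *Suppose that the list is good. For every edge $(u,v)$ of $G_j$ of weight $w$, either $H_j(u,v)\le w$ or both ends are $(B,w)$-saturated in $H_j$. Moreover, for all $u,v$:*

*(a) $\rho_j(u)\le R_j(u)\le\alpha\rho_j(u)$;*

*(b) $\rho_j(u)\le\rho_j(v)+\mathrm{dist}_{G_j}(u,v)$;*

*(c) if $\mathrm{dist}_{G_j}(u,v)<\rho_j(u)$, then $\mathrm{dist}_{H_j}(u,v)\le\mathrm{dist}_{G_j}(u,v)$.*

*Proof.* Part (a) follows from Theorem 1. The first assertion implies (b), since for an edge $(u,v)$ of weight $w$ it gives $H_j(u,v)\le w$ or $\rho_j(u)\le w$. It also implies (c). Indeed, suppose that some edge of a shortest path from $u$ to $v$ in $G_j$ is missing from $H_j$, or is heavier there, and take the first one. Its first end, together with $B$ neighbors of that end, lies within $H_j$-distance $\mathrm{dist}_{G_j}(u,v)$ of $u$. This contradicts the definition of $\rho_j(u)$.

We prove the first assertion by induction on $j$. Call $u$ *$(t,w)$-crowded at level $k$* if more than $b_k$ nodes, including $u$, can be reached from $u$ by at most $t$ edges of $G_k$, each of weight at most $w$.

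Suppose that this holds with $k<j$ and $2t\le K$, and let $Z$ be the set of nodes reached. Each $z\in Z$ has more than $B$ nodes within $G_k$-distance $Kw$. By (c) for Stage $k$, we have $\rho_k(z)\le Kw$, and then $r_k(z)\le w$ by (a). So the edges of weight at most $w$ inside $Z$ still have weight at most $w$ after contraction. Also, $Z$ has more than $b_k/M=b_{k+1}$ centers. Therefore
$$r_k(u)\le w,\quad\text{and }\pi_k(u)\text{ is }(t,w)\text{-crowded at level }k+1.\tag{1}$$

Let $t$ be one plus the number of calls to TRIM made so far in Stage $j$. Then $t\le\log h+3$, so $2(t+1)\le K$. We maintain two invariants for the graph $F$ at level $k$.

- **(I)** For each edge $(u,v)$ of $F$ of weight $w$, either $G_k(u,v)\le w$ or both ends are $(t,w)$-crowded.
- **(II)** For each edge $(u,v)$ of $G_k$ of weight $w$, either $F(u,v)\le w$ or both ends are $(b_k,w)$-saturated in $F$.

Both hold initially, with $F=G$. Invariant (I) has the following consequence.

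**(III)** If $u$ is $(b_k,w)$-saturated in $F$, then $u$ and all nodes $v$ with $F(u,v)\le w$ are $(t+1,w)$-crowded.

To see this, note first that $u$ is $(t,w)$-crowded: either all these edges have weight at most $w$ in $G_k$, or (I) says so directly. Each such $v$ is then either joined to $u$ in $G_k$ by an edge of weight at most $w$, or $(t,w)$-crowded by (I).

A call to TRIM increases $t$ by one. It preserves (I) by Lemma 4(a) and (III), and it preserves (II) by Lemma 4(b) and (c).

A contraction adds the same edges $H_k^+$ to $F$ and $G_k$ and transforms both graphs by the same monotone rule. It thus preserves the first alternative of each invariant. It preserves the second alternative of (I) by (1). Finally, let $u$ be $(b_k,w)$-saturated in $F$. By (III) and (1), $r_k$ is at most $w$ at $u$ and at its neighbors along edges of weight at most $w$. These nodes have more than $b_{k+1}$ centers, so $\pi_k(u)$ is $(b_{k+1},w)$-saturated. This preserves the second alternative of (II).

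At the end of the stage $k=j$ and $b_j=B$, and (II) is the assertion. ∎

## 5 Diameter approximation

Given nodes $x$ and $y$, put $x_0=x$ and $x_{j+1}=\pi_j(x_j)$ for as long as the center exists. Define $y_j$ in the same way. For each $j<h$ for which both are defined, let
$$E_j=2\lambda^jH_j^+(x_j,y_j)+\sum_{i<j}2\lambda^i\big(R_i(x_i)+R_i(y_i)\big).$$
Our estimate $\widetilde d(x,y)$ is the minimum of $E_j$ over all $j$ and all guesses.

**Theorem 3.** *For all $x,y$, we have $\mathrm{dist}_G(x,y)\le\widetilde d(x,y)\le n^\gamma\,\mathrm{dist}_G(x,y)$.*

*Proof.* The lower bound follows from Lemma 6. For the upper bound, let $d=\mathrm{dist}_G(x,y)$ be finite. Take a good list and the functions given by Lemma 5.

First observe that, with $\delta=\mathrm{dist}_{G_j}(u,v)$,
$$\alpha\delta<\rho_j(u)\quad\Longrightarrow\quad H_j^+(u,v)\le\alpha\delta.\tag{2}$$
Indeed, Theorem 2(c) gives $\mathrm{dist}_{H_j}(u,v)\le\delta$, and $R_j(u)\ge\rho_j(u)$ excludes alternative (ii) of Theorem 1.

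Let $\delta_j=\mathrm{dist}_{G_j}(x_j,y_j)$, and call level $j$ *final* if $\alpha\delta_j<\rho_j(x_j)$. Suppose that $\delta_j$ is finite and $j$ is not final, and fix a shortest path from $x_j$ to $y_j$ in $G_j$. By Theorem 2, every node $z$ on it satisfies
$$\rho_j(z)\le2\alpha\delta_j,\qquad R_j(z)\le2\alpha^2\delta_j,\qquad r_j(z)\le\alpha\delta_j.\tag{3}$$

Traverse the path in phases. From the current node $z$, jump to the last node $z'$ at distance less than $\rho_j(z)/\alpha$, using the edge given by (2) if $z'\ne z$. If $z'\ne y_j$, also take the next edge of the path.

A phase that takes this next edge advances a distance $a\ge\rho_j(z)/\alpha$. Its three nodes have $\rho_j\le2\alpha a$, and hence $r_j\le\alpha a$. After contraction, each of its at most two edges therefore has weight at most $\alpha a$. A last phase consisting of a jump alone has weight at most $\alpha\delta_j$ after contraction, by (3). Summing over the phases gives
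$$\delta_{j+1}\le3\alpha\delta_j.$$

Some level $j<h$ is final, since otherwise $x_h\in A_h=\emptyset$. For the first such level, (2) and (3) give
$$E_j\le8\alpha^2\sum_{i\le j}(3\alpha\lambda)^id\le16\alpha^2(3\alpha\lambda)^jd\le(3\alpha\lambda)^hd.$$
Here $3\alpha\lambda=18\alpha^2K=B^{2\beta+o(1)}$ and $B^h\le Bn^3$. The ratio is thus at most $n^{6\beta+o(1)}\le n^\gamma$. ∎

### 5.1 Implementation in logarithmic space

**Theorem 4.** *For every constant $\gamma\in(0,1)$ there is a deterministic algorithm with $O(\log n)$ bits of working memory that, given an undirected graph $G$ with positive, polynomially bounded integer weights, computes the estimates $\widetilde d(x,y)$ of Theorem 3. For each connected pair it outputs a path of weight at most $\widetilde d(x,y)$. It also computes a value between $\Phi(G)$ and $n^\gamma\Phi(G)$.*

*Proof.* The algorithm enumerates all guesses. To compute the estimates, it suffices to show that each $H_j^+$ is navigable with stack $O(\log n)$.

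In Stage $j$, let $F_k$ be the trimmed graph at checkpoint $k$. Consider consecutive checkpoints $i<k$ and put $a=j-k+1$. Then $j-i<2a$, so $F_i$ has degree at most $4b_i^2=(\log n)^{O(a)}$.

We perform all contractions from level $i$ to level $k$ by a single local rule. Every resulting edge is witnessed, for some $l$ with $i\le l<k$, by a route that takes:

1. at most one edge of each of $H_{k-1}^+,\dots,H_l^+$, from centers to their members;
2. one edge of $H_l^+$, or of $F_i$ when $l=i$;
3. at most one edge of each of $H_l^+,\dots,H_{k-1}^+$, from members to their centers.

There are $(\log n)^{O(a)}$ walks of this shape from a node. The rows along them determine the centers and the contracted weights. So the rule has size $O(a\log\log n)$. The subsequent TRIM is a rule of the same size, with routes of two edges.

Now consider the stack between a call for $H_j^+$ and the next nested call for some $H_l^+$ with $l<j$. The latter is made by the rule of a checkpoint $k>l$, for which $a=j-k+1\le j-l$. The stack holds the $O(\log\log n)$ bits of EXPLORE and the records of the checkpoints with parameters $1,2,4,\dots,a$. By Lemma 2, their total size is
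$$O\big((j-l)\log\log n\big).$$
Along any chain of nested calls, these amounts telescope to $O(h\log\log n)=O(\log n)$. The last stage on the chain adds $O(h\log\log n)$ bits. Its graph $\mathrm{TRIM}(G,b_0)$ is navigated directly from the input, using the scratch area.

To output paths, note that the distance bounds in Theorem 1 and Lemma 6 replace each auxiliary edge by a specific walk in the graphs from which it is derived. This walk is either a route or, for a spanner edge, a shortest path inside a cell. In the second case Lemma 1 identifies each of its nodes. We print an edge by visiting the successive edges of its walk and printing each recursively, with records of the same size as above. This yields a walk in $G$ of weight at most the estimate. A second logarithmic-space procedure turns the walk into a path by always continuing from the last occurrence of the current node.

The largest finite estimate approximates $\Phi(G)$. ∎

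Since $\widetilde d(x,y)$ is finite exactly when $x$ and $y$ are connected, Theorem 4 contains the theorem of [Rei08].

### 5.2 Consequence for the MR$(M_T,M_L)$ model

In the model used in [CPPU15], $M_T$ is the total memory and $M_L$ is the memory of each reducer. We apply the standard simulation of logarithmic space by connectivity (see [NS20]).

**Corollary 1.** *Fix $\gamma,\epsilon\in(0,1)$. Let $M_L=\Theta(n^\epsilon)$, and let $M_T$ be a sufficiently large polynomial. For undirected graphs with positive, polynomially bounded integer weights, an $n^\gamma$-approximation of the diameter takes $O(1)$ rounds and one computation of connected components on a graph of polynomial size. Conversely, connectivity is decided in $O(1)$ rounds and one such approximation on a connected graph.*

*Proof.* For each output bit, consider the configuration graph of a deterministic logarithmic-space machine that computes it and has a unique accepting configuration. The graph has polynomial size, and each edge depends on one input symbol. All these graphs can be built in $O(1)$ rounds by sorting and prefix sums [GSZ11]. Each configuration has at most one successor, and the accepting one has none. So the bit is 1 exactly when the initial and accepting configurations lie in the same undirected component.

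Conversely, give the edges of the input graph weight 1, and join node 1 to all its non-neighbors by edges of weight $n^2$. The resulting diameter is less than $n$ if the input is connected, and at least $n^2$ otherwise. ∎
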